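# Serial, Fixed-Precision Mean Field Annealing Finds Only Greedy-Size Cliques in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $p$, the largest clique of a $p$-random $N$-vertex graph has about $2\log_{1/p}N$ vertices, and the naive greedy heuristic finds half as many. In Jagota's experiments with a Hopfield network, Mean Field Annealing (MFA) clearly outperformed that heuristic. We prove that for serial MFA any such advantage vanishes to leading order, even under very slow cooling. In the version we treat, only non-adjacent units interact, units are updated in random order, and inputs are rounded to an arbitrary fixed precision with a random dither. The schedule is prescribed in advance. It starts hot, holds each temperature for at least $\log_{1/p}^2N$ sweeps, at most halves the temperature at each change, and keeps the gain polynomial in $N$. For every $\varepsilon>0$ there is a $\gamma>0$ such that no such schedule of at most $N^{\gamma\ln N}$ steps finds a clique of size $(1+\varepsilon)\log_{1/p}N$, except with probability $N^{-\gamma\ln N}$. If the last stage is cold enough and long enough, the output is a maximal clique of size $(1+o(1))\log_{1/p}N$.

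## 1 Cliques, Greedy Search and Annealing

A *$p$-random graph* $G$ on $V=\{1,\dots,N\}$ contains each possible edge independently with probability $p$. We fix $p\in(0,1)$, put $q=1-p$, take $\log$ to base $1/p$, and write $L=\log N$. The largest clique of $G$ has size $(2+o(1))L$ [3]. Adding vertices greedily gives $(1+o(1))L$ [10]. Karp [14] asked whether an efficient algorithm can reach $(1+\varepsilon)L$, and Jerrum [13] conjectured that none can.

Jagota [12] encoded MAX-CLIQUE in a Hopfield network and compared several dynamics experimentally. On 400-vertex 0.9-random graphs the naive greedy dynamics averaged 36.12 vertices, Mean Field Annealing [2, 15] averaged 49.94, and the estimated optimum was 55. He expected slower cooling to do better still. This raises the question of whether analog annealing, given enough time, escapes the greedy barrier.

Theorem 1 answers no for serial, fixed-precision MFA. Three features of MFA make the question hard:

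1. Every update involves a whole row of the weight matrix, so the graph soon has no unexamined part.
2. The state is a vector of fractional activities, and no Gibbs distribution is available to describe it.
3. The network may spend a superpolynomial time in a nonconvex landscape before it selects a vertex. Its activities might by then point towards a large clique.

Earlier negative results concern other kinds of dynamics. Jerrum [13] and Chen, Mossel and Zadik [4] treat Metropolis processes whose states are cliques. Gheissari, Jagannath and Xu [9] study descent on binary states for essentially Jagota's energy, with a planted clique. For independent sets in sparse random graphs there are barriers for local algorithms [8, 17], low-degree polynomials [20] and bounded-depth graph neural networks [7]. Feige et al. [6] introduced the problem of finding cliques with $N^{2-\Omega(1)}$ edge probes, and Roy Choudhury and Rao [18] recently determined the optimal clique size. None of these results covers an analog network that reads the entire graph and runs for polynomially many sweeps. We know of no earlier asymptotic bound on the clique found by such a run.

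We do not follow the network through the nonconvex phase. Instead we show that, whatever it has learned there, it leaves that phase through a *burst*, in which order $L$ vertices are irrevocably selected within a polynomially small fraction of a sweep. After the burst, the run can be replayed from a short description. A clique of size $(1+\varepsilon)L$ would then contain a large clique from a short list, and this list does not depend on the vertices selected in the burst. Those vertices are too random to fit any clique on the list.

## 2 The Network and Its Annealing Dynamics

Let $A$ and $\bar A$ be the adjacency matrices of $G$ and of its complement. Each vertex $v$ is a unit with activity $x_v\in[0,1]$. Its *field* is

$$h_v=\theta-(\bar Ax)_v ,\tag{1}$$

where the bias $\theta\in(0,1/4]$ is fixed. The stable binary states are the maximal cliques, and those of least energy are the maximum cliques.

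Let $\sigma(a)=1/(1+e^{-a})$, and fix a precision $\xi\in(0,1]$. Put $g(a)=\sigma(\xi\lfloor a/\xi\rfloor)$, except that $g(a)$ underflows to $0$ when $\xi\lfloor a/\xi\rfloor<-3\ln N$. The *gain* $\beta$ is the inverse temperature.

---

1. Start from any $x(0)\in[0,1]^V$ chosen independently of $G$.
2. For $t=1,\dots,T$:
   (a) Pick a unit $v=\omega_t$ uniformly from $V$, and a dither $U_t$ uniformly from $[-\xi,\xi]$.
   (b) Set $x_v\leftarrow g(\beta h_v+U_t)$, using the current gain.
3. Output $\{v:x_v>1/2\}$.

Serial MFA

---

All random choices are independent. A *sweep* is $N$ steps. A schedule is fixed in advance and consists of *stages* of constant gains $\beta_1,\beta_2,\dots,\beta_{\rm last}$. Given a constant $B$, we call it *admissible* if each stage lasts at least $L^2$ sweeps and

$$0<\beta_1\le N^{-0.96},\qquad \beta_i\le\beta_{i+1}\le2\beta_i,\qquad 1\le\beta_{\rm last}\le N^B .$$

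**Theorem 1** *Fix $p,\theta,\xi,B$ and $\varepsilon>0$. There is a $\gamma>0$ such that, for large $N$ and every admissible schedule with $T\le N^{\gamma\ln N}$ steps, the following hold with probability at least $1-N^{-\gamma\ln N}$.*

*(a) Serial MFA outputs a clique (possibly empty) of fewer than $(1+\varepsilon)L$ vertices.*

*(b) If the last stage has gain at least $N^2$ and at least $N^5$ steps, the output is a maximal clique of more than $(1-\varepsilon)L$ vertices.*

By a union bound, (a) also holds with high probability for the best of $N^{(\gamma/2)\ln N}$ runs on one graph. For comparison, exhaustive search finds a maximum clique in time $N^{O(\ln N)}$.

**Relation to Jagota's settings.** After division by the inhibitory weight, the settings in [12] are $\theta=1/4$, $\beta_1=3/(2qN)$, gain ratios $1/0.9$ and $2$, final gain about $4N$, and $N$ iterations per stage. Counting an iteration as a sweep, this schedule is admissible. Our dynamics differs from that implementation in three respects, and the proof uses each. It drops the excitatory weight, which is $1/(4N)$ on this scale. It updates serially instead of by parallel Euler steps. It has fixed precision with a dither.

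**Conventions.** We may assume $\varepsilon\le1/2$. We omit integer parts where they do not matter. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$. The constant $\gamma$ is chosen last, so such events may be intersected over all steps. We continue the run beyond $T$ at the last gain, and put $T'=T+N$.

In any window of $L^2$ sweeps the gain at most doubles, and w.o.p. every unit is updated. We use the Chernoff bounds for adapted events. If $X$ counts events whose conditional probabilities, given the past, sum to $P$, then

$$\Pr[X\ge k,\ P\le\pi]\le(e\pi/k)^k,\qquad \Pr[X\le\pi/2,\ P\ge\pi]\le e^{-\pi/8}.\tag{2}$$

## 3 Properties of Random Graphs

Let $\Gamma(K)$ be the set of vertices adjacent to every vertex of $K$, and let $Z=\bar A-q\mathbf 1\mathbf 1^{\top}$. For a nonnegative vector $b$, its *mass* $|b|$ is the sum of its entries. Let $\mathcal W$ consist of the values of $g$ that are at most $1/2$ and the powers of two in $[N^{-4},N]$. Then $|\mathcal W|=O(L)$. Put

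$$X(K,b,c)=\{v\in\Gamma(K):(\bar Ab)_v\le c\}.$$

**Lemma 1** *There is a constant $C_0$ such that w.o.p. $G$ has the following properties. We then call $G$ typical.*

*(G1) $|\Gamma(K)|\le L^3\max(1,Np^{|K|})$ for all $K$, and $\Gamma(K)\neq\emptyset$ if $|K|\le(1-\varepsilon)L$. No clique has $3L$ vertices.*

*(G2) If $b\in[0,1]^V$ and $|b|\ge C_0L$, at most $2C_0L$ vertices have $(\bar Ab)_v<q|b|/2$ or $(Ab)_v<p|b|/2$. We call them exceptional for $b$.*

*(G3) $\|Z\|=O(\sqrt N)$, $\|Z\mathbf 1\|_\infty\le N^{0.6}$ and $\|Zx(0)\|_\infty\le N^{0.6}$.*

*(G4) Let $d\ge L$, let $b\in\mathcal W^V$ have at most $d$ nonzero entries, and let $|K|,|Y|\le3L$. For all real $c$ and all $u\in V$,*

$$|X(K\cup Y,b,c)|\ge\tfrac14p^{|Y|}\,|X(K,b,c)|-dL^2,\tag{3}$$

$$|X(K,b,c-b_u)|\ge\tfrac p4\,|X(K,b,c)\setminus\Gamma(u)|-dL^2.\tag{4}$$

*(G5) Let $Q_1,\dots,Q_k$ be nonempty vertex sets, $k\le2L$, and $R=\lceil L\rceil\max|Q_i|$. Any $R$ cliques given by tuples in $Q_1\times\dots\times Q_k$ together cover at most $R(\sum_i\log|Q_i|+6L)$ edges.*

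Proof: (G1) follows from binomial tail bounds for the sets of at most $\lceil L\rceil$ vertices and from the expected number of cliques. (G3) is the standard norm bound for a random matrix with bounded entries, together with Hoeffding's inequality.

For (G2), put $k=C_0L$. If $C_0$ is large, then w.o.p. any two $k$-sets $S,S'$ have at least $qk^2/2$ non-adjacent pairs of distinct vertices in $S\times S'$. For a $k$-set $S$, let $c_u$ count the non-neighbors of $u$ in $S$. The $b$-weighted average of the $c_u$ is at least the average of the $k$ smallest, hence at least $qk/2$. So not every $v\in S$ has $(\bar Ab)_v<q|b|/2$. The same argument applies to $A$.

In (G4), membership in each set is decided by a rule about adjacency to $O(d)$ given vertices. There are $e^{O(dL)}$ such rules. So w.o.p. every rule of probability $P$ is satisfied by between $NP/2-O(dL)$ and $2NP+O(dL)$ vertices. The rule for $X(K,b,c)$ is increasing in the edges, so Harris's inequality [11] gives (3). For (4), changing a non-edge to $u$ into an edge lowers $(\bar Ab)_v$ by $b_u$ and multiplies the probability by $p/q\ge p$.

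For (G5), fix $k$ and the sizes $|Q_i|$, in at most $2LN^{2L}$ ways. There are at most $N^{2R}$ choices of the sets and $\prod|Q_i|^R$ choices of the tuples. A violation thus has probability at most $2LN^{2L}p^{4L^2}$. $\Box$

Next we show that a small vertex set contains few large cliques, even if the set is chosen after seeing $G$. The proof begins with a maximization of the kind used to extract spread subfamilies in [1]. Put

$$k_0=\lceil(1+\varepsilon/2)L\rceil,\qquad k_1=\lceil(1+\varepsilon)L\rceil .$$

**Lemma 2** *Fix $\eta\in(0,1)$. If $N$ is large and $G$ is typical, every set $Q$ of at most $N^{\varepsilon/4}$ vertices contains at most $p^{-\eta L^2}$ cliques of size $k_0$.*

Proof: Let $\mathcal F$ be the family of ordered $k_0$-cliques in $Q$, assumed nonempty, and let $\phi=\eta/4$. For a box $\prod Q_i$ with $Q_i\subseteq Q$, write $\ell_i=\log|Q_i|$. Choose a box that maximizes

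$$\log\Big|\mathcal F\cap\prod Q_i\Big|-\phi\sum_{i:\,|Q_i|>1}(L+\ell_i).$$

The full box scores at least $\log|\mathcal F|-\eta L^2$, and a box of singletons scores at most $0$. So it suffices to show that the chosen box consists of singletons.

Suppose instead that its non-singleton coordinates are $1,\dots,b$, with $\ell_1\le\dots\le\ell_b$. Let $\mathcal F'$ be the part of $\mathcal F$ in the box. Maximality has two consequences.

(i) A sub-box $\prod Q_i'$ contains at most a fraction $\prod(|Q_i'|/|Q_i|)^\phi$ of $\mathcal F'$. In particular, every vertex of $Q_i$ is used.

(ii) $\ell_i\ge\phi L$ for $i\le b$. Otherwise we could replace $Q_i$ by its most frequent vertex.

By (i), $Q_b$ lies in the common neighborhood of the $k_0-b$ singletons. So (G1) and (ii) give $\ell_b\le L-k_0+b+3\log L$. Adding $\ell_b\le\varepsilon L/4$ gives $2\ell_b\le b(1-\varepsilon/10)$. Choose $k\le b$ to minimize $s=\ell_k/k$. Then $1/(2s)\ge1+\varepsilon/10$ and $k\ge2\phi L$. Hence $\Sigma:=\sum_{i\le k}\ell_i\ge\phi^2L^2$.

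Let $\psi=L^{3/4}$. Call a pair of distinct indices $i,i'\le k$ *wide* if $\ell_i+\ell_{i'}\ge\ell_k+2\psi$. Since $\ell_{i'}\ge si'$, the index $i$ has at least $(\ell_i-2\psi)/s-1$ wide partners. So there are at least $(1+\varepsilon/10)\Sigma-o(L^2)$ wide pairs.

Let $R=\lceil L\rceil|Q_k|$, and let $H$ be any graph with at most $2L^2R$ edges. We claim that some tuple of $\mathcal F'$ has only $o(L^2)$ of its wide pairs in $H$. For a wide pair, $H$ has density at most $5L^3p^{2\psi}$ in $Q_i\times Q_{i'}$. Call $v\in Q_i$ *crowded* if, for some wide partner $i'$, it has more than $p^\psi|Q_{i'}|$ $H$-neighbors in $Q_{i'}$. At most a fraction $p^{\psi/2}$ of $Q_i$ is crowded.

By (i), the fraction of tuples with at least $\psi$ crowded coordinates is at most $2^kp^{\phi\psi^2/2}$. The fraction in which an uncrowded coordinate is $H$-adjacent to at least $\psi$ wide partners is at most $kN2^kp^{\phi\psi^2}$. Both fractions are $o(1)$. Every other tuple has at most $2\psi k$ wide pairs in $H$, which proves the claim.

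Now choose $R$ tuples in turn, each time letting $H$ be the union of the cliques on the first $k$ coordinates of the earlier tuples. Each choice adds at least $(1+\varepsilon/10)\Sigma-o(L^2)>\Sigma+6L$ edges. This contradicts (G5). $\Box$

Put $\delta=\varepsilon^2/1000$. A *row algorithm* is a deterministic procedure with two inputs: an *advice*, from a set of size $2^{N^\delta}$, and a *hint*, from a set of size $N^{\delta L}$. It sees $G$ only by adaptively *querying* at most $N^\delta$ vertices. A query reveals the neighborhood of the vertex.

The next lemma trades advice for a small set of vertices, in the spirit of presampling [19]. Its single-round estimate is an exposure argument of the kind used in [6, 18].

**Lemma 3** *Fix a row algorithm. To each $G$ and each advice one can assign a set $Q$ of at most $N^{2\delta}$ vertices with the following property. Except with probability $2^{-N^\delta}$, if $G$ is typical then, for every advice and every hint, every $k_1$-clique of queried vertices has at least $k_0$ vertices in $Q$.*

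Proof: Start with $Q=\emptyset$. While some hint violates the conclusion, take the first such hint and add all its queried vertices to $Q$. Stop after at most $N^\delta$ rounds. We bound the probability that all these rounds take place.

Fix the advice and a sequence of $N^\delta$ hints. Run the algorithm on them in turn, and list the vertices in order of first query. A violation in a given round specifies $k_0$ positions in this list, namely those of the first $k_0$ vertices of the clique. The last of these positions is filled during that round. At that moment the common neighborhood of the $k_0$ vertices is known, and for typical $G$ it has size at most $L^3$. It must contain a clique of $f=k_1-k_0$ vertices that are still unqueried.

Pairs of unqueried vertices are unexposed. So, given the earlier rounds, this configuration has probability at most

$$N^{2\delta k_0}L^{3f}p^{\binom f2}\le p^{\varepsilon^2L^2/10}.$$

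Summing over the advice and the hint sequences gives $(2N^{\delta L}p^{\varepsilon^2L^2/10})^{N^\delta}\le2^{-N^\delta}$. $\Box$

## 4 Analysis of Mean Field Annealing

In Sections 4.1–4.5 the graph is fixed and typical. Time $t$ refers to the state after step $t$ and to the gain of step $t+1$.

### 4.1 High Temperature

Put $\ell=\beta(\theta-q|x|)$, so that $\beta h_v=\ell-\beta(Zx)_v$.

**Lemma 4** *W.o.p., at all times up to $T'$ at which $\beta\le4N^{0.01}$,*

$$\beta\|x\|_\infty\le N^{-0.9},\qquad\beta\|Zx\|_\infty\le1,\qquad\beta\sigma(\ell)\le N^{-0.93}.\tag{5}$$

Proof: The bounds hold at time $0$. We assume them before time $t$ and prove them at $t$. All martingales are stopped at the first failure.

*First bound.* Each activity was set within the last $L^2$ sweeps, either initially or to a value $O(\sigma(\ell))$. The gain has at most doubled since. So $\beta x_v=O(N^{-0.93})$.

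*Second bound.* Let $\bar g(a)=\mathbb E\,g(a+U)$ and $\bar x_v=\bar g(\beta h_v)$. Since $\bar g'(a)=(g(a+\xi)-g(a-\xi))/(2\xi)=O(\sigma(a))$ almost everywhere, we have $\bar x_v=\bar g(\ell)+O(\sigma(\ell)\beta|(Zx)_v|)$. By (G3) and $\|\beta x\|_2\le N^{-0.4}$,

$$\beta\|Z\bar x\|_\infty=O\big(\beta\sigma(\ell)(N^{0.6}+\|\beta Zx\|_1)\big)=O(N^{-0.33}).$$

One step replaces $(Zx)_v$ by $(1-1/N)(Zx)_v+(Z\bar x)_v/N$, plus a martingale difference of size $O(N^{-0.9}/\beta)$. Unroll this recursion and multiply by the gain at time $t$. Allowing for the growth of the gain, step $u$ has weight $O(e^{-(t-u)/2N})$. The initial term and the drift total $O(N^{-0.33})$. The squared bounds on the martingale differences total $O(N^{-0.8})$, so Azuma's inequality gives the bound.

*Third bound.* Call a time *loaded* if $\beta\sigma(\ell)>N^{-0.95}$. Time $0$ is not loaded. At a loaded time before $t$ we have $\ell\ge-\ln N$, so there is no underflow and $\beta|x|=O(N^{0.01})$. The increment of $|x|$ then has mean $\Omega(N^{-0.95}/\beta)$ and size $O(N^{-0.9}/\beta)$.

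Let $u$ be the last unloaded time before $t$. By Azuma's inequality, a full sweep of loaded times would raise $\beta|x|$ to $\Omega(N^{0.05})$, so $t-u\le N+1$. The same inequality gives $|x(t)|\ge|x(u)|-1/\beta(u)$. Hence $\ell(t)\le c\,\ell(u)+2$, where $c=\beta(t)/\beta(u)\in[1,2]$. As $\sigma(c\ell)\le2\sigma(\ell)$, we get $\beta\sigma(\ell)=O(N^{-0.95})$ at time $t$. $\Box$

If $\beta_{\rm last}\le4N^{0.01}$, the output is empty by (5) and we are done. Otherwise let $t_1$ be the end of the first stage of gain at least $N^{0.01}$. We assume that every unit was updated in that stage. Lemma 4 also covers the next stage. From now on all times are at least $t_1$.

### 4.2 Commitment and Decay

A unit *commits* when it first receives an activity above $1/2$ after $t_1$. Let $K=K_t$ be the set of committed units, and let $z$ be $x$ with the entries in $K$ set to zero. The output is contained in $K_T$. Put

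$$w=\frac{4\ln N}{\beta},\qquad\mu=\frac{10w}{\xi},\qquad\nu=\sum_u\min(1,z_u/\mu).$$

Both $w$ and $\mu$ are nonincreasing and at most $N^{-0.009}$. The quantity $\nu$ measures how many pieces the uncommitted activity is spread over.

The units of $\Gamma(K)$ are *candidates*. A candidate has field $\theta-(\bar Az)_v$. It is *live* if $h_v\ge-w$, and *ripe* if $h_v\ge w$. Let $\lambda$ be the number of live units. A *live update* is an update of a live unit. A ripe unit commits when it is updated.

The next lemma is an analog form of the observation in [12, Lemma 2] that a unit which switches ON stays ON.

**Lemma 5** *$K$ is a clique. An uncommitted unit that is not live is set to $0$ when updated. Also $|z|=O(L)$.*

Proof: A unit $v$ has $h_v\ge0$ when it commits. While $h_v\ge0$, its activity stays at least $\sigma(-1)>\theta+w$. Its non-neighbors then have fields below $-w$ and can only be set to $0$, so $h_v$ cannot fall. This gives the first two statements.

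Every unit with $z_v>0$ had $(\bar Ax)_v\le1$ at its latest update. Charging each non-adjacent pair to the unit updated later gives $z^\top\bar Az\le2|z|$. If $|z|\ge2C_0L$, then (G2) gives $z^\top\bar Az\ge(|z|-2C_0L)q|z|/2$. $\Box$

Thus the fields of candidates can only rise between live updates. We now fix the scales

$$\kappa=\delta/31,\quad m=N^\kappa,\quad n=m^{1.001},\quad j=\tfrac14\log m,\quad\tau=\frac1{nL^6},\quad\Delta_0=m^{-1/20}.$$

Here $j$ is rounded down to an even integer, and $\tau$ and $\Delta_0$ are durations in sweeps.

In the stage following $t_1$, (5) gives $\ell<0$, so $|x|\ge\theta/q$. It also gives $\|x\|_\infty\le\mu$. Every unit is updated in this stage, so some update has a nonzero result. Just before it, the second bound in (5) makes all units live. Hence w.o.p.

$$\text{at some time in }[t_1,T]\text{ we have }\nu\ge8n\text{ and }\lambda>m.\tag{6}$$

We need two tools for following old activity as it is overwritten. The second is a form of Maurey's sampling argument [16].

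**Lemma 6** *Let $b\in[0,1]^V$ be determined at time $t$. Fix an interval of $\Delta$ sweeps within the sweep after $t$, with $\Delta|b|\ge L^3$. Let $b^\circ$ be the restriction of $b$ to the units whose first update after $t$ lies in this interval. W.o.p. $|b^\circ|\le\frac32\Delta|b|$, and $(\bar Ab^\circ)_v\ge\frac q8\Delta|b|$ for all $v$ not exceptional for $b$.*

Proof: Each unit is retained with probability between $\Delta/3$ and $\Delta$. Expose first the steps before the interval, and then those inside it. In each part the indicators of being chosen are negatively associated [5], so Chernoff bounds apply to their weighted sums. The relevant means are $\Omega(L^3)$. $\Box$

**Lemma 7** *Let $r\ge L^2$. Let $a$ have more than $r$ nonzero entries, all of them values of $g$. Let $\alpha$ be its $r$-th largest entry and $M=\sum_u\min(a_u,\alpha)\ge r\alpha$. Write $a=a^{\rm top}+a'$, where $a^{\rm top}$ keeps the $r$ largest entries. There is an $\tilde a\in\mathcal W^V$ with at most $2r$ nonzero entries such that*

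$$\|\bar A(\tilde a-a')\|_\infty\le ML/\sqrt r.$$

Proof: Let $c$ be the power of two in $[M/r,2M/r)$. Round each $a'_u$ independently to $c$ or $0$, preserving its mean. The expected support is at most $r$, and each $(\bar A\tilde a)_v$ has variance at most $2M^2/r$. By Bernstein's inequality, both requirements hold with positive probability. $\Box$

### 4.3 Concentrated States

When $\nu$ is small, the network cannot keep units live for long without committing one of them.

**Lemma 8** *Suppose that $z$ has mass at most $n^{-2}$ outside a set $H$ of $d\le20n$ units. If $\lambda\ge(d+L)L^4$, then at least $\lambda/L^2$ units are ripe.*

Proof: We may assume that $\lambda/2$ live units are not ripe. Each of them has $(\bar Az)_v>\theta-w$. At least $\theta/2$ of this comes from units $u\in H$ with $z_u\ge\theta/(100n)$. Since $|z|=O(L)$, some such $u$ is non-adjacent to $\Omega(\lambda/L)$ live units.

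Apply (4) with $b$ the restriction of $z$ to $H$ and $c=\theta+w$. It yields $\Omega(\lambda/L)-(d+L)L^2$ candidates with field at least $z_u-w-n^{-2}\ge w$. $\Box$

**Lemma 9** *Suppose that $\nu\le20n$ and $\lambda\ge1$ at time $t$. With conditional probability at least $n^{-5}$, one of the next three live updates is a commitment and occurs within $3\tau$ sweeps. If $\lambda>m$, this probability is at least $m^{-0.005}$.*

Proof: Let $w$ and $\mu$ denote their values at time $t$. The estimates below remain valid if the gain rises. Let $H=\{u:z_u\ge\mu\}$ and $d=|H|\le20n$. The mass outside $H$ is at most $20n\mu\le n^{-2}$. In all states considered below, the only live updates since $t$ have been in $H$. By Lemma 8, whenever $\lambda\ge nL^5$ there are at least $\lambda/L^2\ge n$ ripe units. We use two operations.

*Finishing.* Suppose that at least $k$ units are ripe, where $1\le k\le n$. They stay ripe until the next live update, which comes within $\tau$ sweeps with probability at least $k\tau/2$. That update picks a ripe unit with probability at least $\min(k/(nL^5),L^{-2})\ge k\tau$.

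*Moving a unit of $Y\subseteq H$.* Call the next $i\le\tau N$ steps *clean* if they contain no live update, contain no update in $H$, and remove mass at most $w/2$. Let $E$ be the event that, within $\tau$ sweeps, $\lambda$ reaches $nL^5$ before any live update. A union bound and Markov's inequality give

$$\Pr[\text{not clean and not }E]\le\tau(nL^5+20n)+40\tau n\mu/w=o(1).$$

So either $\Pr[E]\ge1/4$, or the first $i$ steps are clean with probability at least $1/2$ for every $i$. In both cases, with probability at least $|Y|\tau/2$, either $E$ occurs or a clean sequence is followed within $\tau$ sweeps by an update of some $u\in Y$. If $E$ occurs, we proceed to finishing.

Because of the dither, the update changes $x_u$ with probability at least $1/2$. Consecutive nonzero values of $g$ up to $1/2$ differ by a factor of at least $e^{\xi/2}$. So a change either commits $u$ or moves $z_u$ by at least $3w$.

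For the first claim put $k=1$. If a unit is ripe, finish. Otherwise a live unit $v$ has a non-neighbor $u\in H$. Move $u$. If $z_u$ falls, $v$ becomes ripe. If $z_u$ rises, then $u$ is live. It was not ripe at time $t$, so it has a non-neighbor $u'\in H$. Move $u'$. At its update, $u'$ is either not a candidate or has field below $w+w/2-3w+w/2=-w$. It is set to $0$, and $u$ becomes ripe. Now finish.

For the second claim put $k=m/L^5$. If $k$ units are ripe, finish. Otherwise Lemma 8 gives $d\ge m/(2L^4)$, and the set $H'$ of non-ripe units in $H$ has size at least $d/2$. Let $\Pi$ be the set of live units. Move a unit $u\in H$ that is not exceptional for the indicator vectors of $\Pi$ and $H'$.

If $z_u$ falls, at least $q\lambda/2$ units become ripe. If $z_u$ rises, move a non-neighbor of $u$ in $H'$ that is not exceptional for $\Pi\cap\Gamma(u)$. As before it is set to $0$, and at least $pq\lambda/4$ units become ripe. By (G2), each move has at least $k$ eligible units. Now finish.

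In both cases the success probability is at least $(k\tau)^4/16$, which exceeds the stated bound. $\Box$

There are fewer than $3L$ commitments in all. Apply Lemma 9 at successive stopping times, as non-overlapping trials, and use (2). This gives the following.

**Corollary 1** *W.o.p. at most $n^6$ live updates are made from states with $\nu\le20n$. Also, any set of times with $\nu\le20n$ and $\lambda>m$ that are pairwise more than $3\tau$ sweeps apart has at most $L^2m^{0.005}$ elements.*

### 4.4 The Burst

**Lemma 10** *W.o.p. either $|K_T|\le L$, or there are times $s<s'\le s+3\Delta_0N\le T'$ such that:*

*(a) at every time in $(s,T']$, either $\nu<8n$ or $\lambda\le m$;*

*(b) step $s'$ is the $j$-th live update after step $s+1$, and at least $j/2$ of these $j$ updates are commitments.*

Proof: By (6), there is a last time $t_0\le T'$ with $\nu\ge8n$ and $\lambda>m$. If $t_0\ge T$, then $|\Gamma(K_T)|>m$, and (G1) gives $|K_T|\le L$. So assume $t_0<T$.

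By Lemma 6, $\nu\ge2n$ throughout $[t_0,t_0+N/2]$. Some time $s$ in this interval has $\lambda>m$ and is followed by $3\Delta_0$ sweeps with $\lambda\le m$. Otherwise there would be $\Omega(m^{0.05})$ times after $t_0$, more than $3\tau$ sweeps apart, with $\lambda>m$ and hence $\nu<8n$. Corollary 1 excludes this. Property (a) holds because $s\ge t_0$.

The estimates below are made for each fixed time with $\nu\ge2n$ and $\lambda>m$, so by a union bound they hold at $s$. Let $a=z(s)$, and take $w$ and $\mu$ at time $s$. Let $I_v(t)$ be the part of $(\bar Aa)_v$ due to units not updated in $(s,t]$. Put $\tau_1=L^3/n$. Lemma 6, applied to $\min(1,a/\mu)$, shows that for all but $O(L)$ units $v$,

$$I_v\text{ falls by at least }2w\text{ in every }\tau_1\text{ sweeps of }[s,s+3\Delta_0N].\tag{7}$$

*There are $j$ live updates.* Apply Lemma 7 with $r=m^{1/4}$. Let $e=ML/\sqrt r$, $b=a^{\rm top}+\tilde a$ and $c=\theta+w+e$. The set $X(K_s,b,c)$ contains all units live at time $s$. Each of its members has $I_v(s)\le\theta+w+2e$.

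Lemma 6, applied to $\min(1,a/\alpha)$, shows that for all but $O(L)$ units $I_v$ falls by at least $q\Delta_0M/8\ge2e$ in the first $\Delta_0$ sweeps. With (7), all but $O(L)$ members have $I_v\le\theta-w$ after $2\Delta_0$ sweeps.

Suppose that steps $s+2,\dots,s+3\Delta_0N$ contain fewer than $j$ live updates. Let $Y$ be the set of units that receive a live update in these steps or in step $s+1$. Then $|Y|\le j$. The members of $X(K_s\cup Y,b,c)$ remain candidates, with field $\theta-I_v$. By (3), at least $m^{3/4}/5$ of them are ripe throughout the last $\Delta_0$ sweeps. By (2), w.o.p. any such period contains $\Omega(m^{0.7})$ live updates. This is a contradiction.

*Most of them are commitments.* Consider one of the $j$ stretches that lead from time $s+1$ to the successive live updates. Fields only rise during the stretch. A unit that obeys (7) and is live at some time is therefore ripe from $\tau_1$ sweeps later until the stretch ends.

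In particular, at most $m$ such units are live before the last $\tau_1$ sweeps of the stretch, and each is live but not ripe for at most $\tau_1$ sweeps. In the last $\tau_1$ sweeps, at most $m$ units are live at a time. So the conditional probabilities of updating a live, non-ripe unit sum, over all $j$ stretches, to at most

$$2jm\tau_1+O(L\Delta_0)\le m^{-0.0005}.$$

Since $j=\Theta(L)$, (2) shows that w.o.p. there are fewer than $j/2$ such updates. $\Box$

### 4.5 Replaying the End of the Run

Consider any triple $(s,s',S)$ with $t_1\le s<s'\le s+3\Delta_0N\le T'$, where $S$ is a set of $j/2$ steps in $(s,s']$. Its *public data* are the triple, the schedule, all dithers, and the choices $\omega_t$ for $t\notin S$. The *actual* triple has $s$ and $s'$ from Lemma 10, and $S$ is the set of steps of the first $j/2$ commitments in part (b).

**Lemma 11** *For each triple there are a row algorithm, determined by the public data, and an advice, determined by $G$ and the public data, with the following property. W.o.p., if the actual triple exists, then for that triple some hint makes the algorithm query every unit of $K_{T'}$.*

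Proof: For $t\ge s'$, let $a(t)$ be $z(s)$ with the entries $\omega_u$, $u\in(s,t]\setminus S$, set to zero. This vector is determined by $G$ and the public data. Put $I_v(t)=(\bar Aa(t))_v$. Let $y(t)$ be the restriction of $z(t)$ to the units updated since $s$.

For the actual triple, $z$ and $a+y$ differ only on committed units. So every candidate has

$$h_v=\theta-I_v-(\bar Ay)_v .$$

W.o.p. $a(t)=0$ from $L^2$ sweeps after $s'$ onwards.

*The advice.* Put $\Delta=n^{-9}$ and $r=n^{20}$. Cut the $L^2$ sweeps after $s'$ into slices $[s_i,s_{i+1})$ of $\Delta$ sweeps. The advice lists $K_s$ and the following information for each slice.

If $a(s_i)$ has at most $r$ nonzero entries, the advice lists them, and we put $J_v=I_v$ in that slice. Otherwise apply Lemma 7 to $a(s_i)$, and let $e$ be $ML/\sqrt r$ rounded up to a power of two. The advice lists $a^{\rm top}$, $\tilde a$ and $e$. It also lists the units exceptional for $\min(1,a(s_i)/\alpha)$, with their exact values $(\bar Aa')_v$. Each such value is a sum of elements of $\mathcal W$ and takes $O(L^2)$ bits. In all, the advice has at most $n^{30}\le N^\delta$ bits.

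For $t$ in the slice, let $a^{\rm top}(t)$ be the part of $a^{\rm top}$ not yet erased. Define

$$J_v(t)=(\bar Aa^{\rm top}(t))_v+\begin{cases}(\bar Aa')_v&\text{if $v$ is exceptional,}\\(\bar A\tilde a)_v+e&\text{otherwise.}\end{cases}$$

After the last slice put $J_v=0$. Let $D_{v,i}=I_v(s_i)-I_v(s_{i+1})$. By Lemma 6, w.o.p. the truncated vector $\min(a(s_i),\alpha)$ loses mass at most $\frac32\Delta M$ during the slice. The same lemma gives $D_{v,i}\ge q\Delta M/8\ge2e$ for non-exceptional $v$. Hence, for all $v$,

$$0\le J_v(t)-I_v(t)\le\min(2\Delta M,\ 2D_{v,i}).\tag{8}$$

*The algorithm.* It maintains $K$ and $y$ from time $s'$ to time $T'$. The hint supplies $K_{s'}\setminus K_s$ and $y(s')$, which involve at most $j+1$ units. The algorithm queries the units named in the advice and every unit that enters $K$ or the support of $y$. It halts if it would exceed $N^\delta$ queries.

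The queried rows tell it whether the chosen unit $v$ is a candidate. They also determine the estimate $\hat h_v=\theta-J_v-(\bar Ay)_v\le h_v$. The algorithm ignores committed units, sets other non-candidates to zero, and updates a candidate using $\hat h_v$ and the true dither.

The *outcome* of an update is either "commit" or a value at most $1/2$. A step is *misjudged* if $h_v$ and $\hat h_v$, both computed from the true $K$ and $y$, give different outcomes. Only a live update within the slices can be misjudged. Given the unit, this has probability at most $\beta(J_v-I_v)/\xi$.

The hint also supplies the times and correct outcomes of up to $j$ misjudged steps. So at most $N^{5j}\le N^{\delta L}$ hints are needed. It remains to bound the numbers of queries and of misjudged steps.

*Queries.* By (2), w.o.p. every window of $L^2$ sweeps contains at most $8mL^2$ live updates made from states with $\lambda\le m$. Consider such a window in $(s,T']$. It contains a time with $\nu<8n$. Otherwise Lemma 10(a) would give $\lambda\le m$ throughout, leaving at most $8mL^2<8n$ nonzero entries at its end.

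From the last time with $\nu<8n$ to the end of the window, the gain at most doubles and there are at most $8mL^2+1$ live updates. So $\nu\le20n$ at the end of the window. States with $\nu>20n$ thus occur only in the first such window, and they have $\lambda\le m$. With Corollary 1, there are at most $2n^6$ live updates in $(s,T']$. So $n^{30}$ queries suffice.

*Misjudged steps with $\nu<8n$.* In such a state $\sum_u\min(1,a_u(t)/\mu)\le9n$. This sum is at least $M/(2\max(\alpha,\mu))$. Since $M\ge r\alpha$, it follows that $\alpha<\mu$ and $M\le18n\mu$. By (8), each live update is misjudged with conditional probability $O(\Delta nL)$. These probabilities sum to $O(n^7\Delta L)$.

*Misjudged steps with $\lambda\le m$.* Cut the period covered by the slices at all live updates and gain changes. This gives at most $3n^6$ stretches. Within a stretch the live set only grows, so at most $m$ units are live at times with $\lambda\le m$. Fix one such unit $v$.

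Apart from at most three slices, every slice in which $v$ is live during the stretch lies inside the stretch and begins with $v$ live. For such a slice put $F_i=h_v(s_i)+2w\in[w,1]$. Then $F_{i+1}\ge F_i+D_{v,i}$. By (8), a misjudgment requires $F_i\le3w+2D_{v,i}$, since otherwise both fields give a commitment. In that case

$$\ln(F_{i+1}/F_i)\ge\tfrac16\min(1,D_{v,i}/w).$$

The left sides sum to at most $\ln(1/w)=O(L)$, because $\beta\le N^B$. An update of $v$ in the slice is misjudged with probability $O(L)\min(1,D_{v,i}/w)$, and the probabilities of choosing $v$ sum to $\Delta$ over the slice. So $v$ contributes $O(L^2\Delta)$, and all units and stretches together contribute $O(n^6mL^2\Delta)$.

The two totals add up to less than $1/n$. For fixed $s$, the time $s'$ is a stopping time at which $S$ is known, and $J$ is adapted from then on. By (2) and a union bound over $s$, w.o.p. fewer than $j$ steps are misjudged. $\Box$

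### 4.6 Proof of Theorem 1

**Part (a).** Fix a triple and its public data, which are independent of $G$. Let $Q$ be the set that Lemma 3 assigns to the algorithm and advice of Lemma 11. There are $e^{O(L^2)}$ triples, so w.o.p. the conclusion of Lemma 3 holds for all of them.

Suppose that $|K_T|\ge k_1$. By Lemmas 10, 11 and 3, the set $Q$ of the actual triple contains a $k_0$-clique $D\subseteq K_{T'}$. The units $\omega_t$, $t\in S$, belong to the clique $K_{T'}$. So they all lie in $D\cup\Gamma(D)$, which has at most $2L^3$ vertices by (G1).

For a fixed triple, however, the choices $\omega_t$, $t\in S$, are uniform and independent of $G$ and the public data, which determine $Q$. By Lemma 2, $Q$ contains at most $p^{-\eta L^2}$ cliques of size $k_0$. Summing over triples, the event just described has probability at most

$$T'N\,(3\Delta_0N)^{j/2}\,p^{-\eta L^2}\Big(\frac{2L^3}{N}\Big)^{j/2}=T'\,p^{(\kappa^2/160-\eta-o(1))L^2}.$$

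Take $\eta=\kappa^2/400$ and then $\gamma$ small enough. The output is a subset of the clique $K_T$, so (a) follows.

**Part (b).** In the last stage $\mu\le\theta/(2N)$. Every live, non-ripe unit therefore has a non-neighbor $u$ with $z_u\ge\mu$. So whenever a unit is live, the argument for the first claim of Lemma 9 applies with its at most three updates made in consecutive steps. It yields a commitment with probability at least $1/(2N^3)$.

If candidates exist, then w.o.p. one is live within $L^2$ sweeps, since otherwise $z$ becomes zero and all candidates are ripe. By (2), w.o.p. no candidate is left halfway through the stage, as there would otherwise be more than $3L$ commitments. Then $K$ is a maximal clique. After $2L^2$ more sweeps, all other units are zero and all units of $K$ exceed $1/2$. The output is $K$, and (G1) gives $|K|>(1-\varepsilon)L$. $\Box$

## 5 Conclusion

On $p$-random graphs, serial MFA at fixed dithered precision does no better than the naive greedy heuristic, to leading order. This holds for every admissible schedule of up to $N^{\gamma\ln N}$ steps, and it survives quasi-polynomially many restarts. The obstruction lies in how the network freezes. When its spread-out activity can no longer be sustained, the order of the updates selects order $L$ vertices, and these selections are permanent.

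The theorem is asymptotic and its constants are poor. It is consistent with the gains measured in [12] on graphs of a few hundred vertices, and it leaves room for a gain of $o(L)$ vertices. We have not treated exact real arithmetic, nonzero excitatory weights, schedules that adapt to the run, or the parallel and continuous-time dynamics. The last two have no random update order, so they appear to need a different argument.
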